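# Short Proofs for Privacy Amplification by Bernoulli Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A private algorithm becomes more private if its output stays hidden and is used only to set the biases of some coins. The main theorem of Imola and Chaudhuri (2021) says that, for biases in $[c,1-c]^d$, the worst case of this amplification occurs on the corners of the cube. This note proves that theorem in a few lines, with a single post-processing step. Their argument for its extension to $k$ samples rests on a lemma that is false for $k\ge2$. We prove the extension by a different, elementary argument. It shows that two opposite corners always suffice, as they conjectured, and it gives the amplification in closed form.

## 1 Introduction

Differential privacy limits how much an algorithm's output distribution can depend on one record. Randomly processing the output never weakens this guarantee and sometimes strengthens it. Such a gain is called privacy amplification, and an analyst who can quantify it can add less noise.

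Imola and Chaudhuri (2021), cited below as IC, studied the gain from Bernoulli sampling. A private algorithm computes $\theta\in[c,1-c]^d$, and only $k$ samples of $d$ coins with biases $\theta$ are published. Which algorithms gain the least? Their answer is that it is enough to examine algorithms with outputs in $\{c,1-c\}^d$. This is their Theorem 1 for $k=1$ and their Theorem 3 for general $k$.

This note makes two contributions. First, Section 3 gives a simpler proof of their main theorem, which needs no discretization, iteration or auxiliary lemma. Second, Section 4 treats general $k$, where their proof breaks down. There we prove the stronger statement that randomized response between two opposite corners is a worst case. The second proof is longer than the first, but we know of no other complete proof for $k\ge2$. Neither proof uses any result of IC.

## 2 Preliminaries

Fix $\alpha>1$, $\varepsilon\ge0$, integers $d,k\ge1$, and $0<c<\frac12$. Let $\Theta=[c,1-c]^d$, and let $\mathcal C_d$ be the set of distributions on the corners $\{c,1-c\}^d$. (If $c=0$, sampling reproduces every corner, so the corner characterization holds trivially, with both sides equal to $\varepsilon$.)

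**Bernoulli Sampling Process.** For $\theta\in[0,1]^d$, the string $B_k(\theta)\in\{0,1\}^{dk}$ consists of independent bits, $k$ with mean $\theta_i$ for each $i$. We write $B_k(P)$ for its distribution when $\theta$ is drawn once from $P$.

**Rényi Divergence and Rényi DP.** The Rényi divergence is
$$R_\alpha(P,Q)=\frac1{\alpha-1}\log\int\Big(\frac{dP}{dQ}\Big)^{\alpha}dQ$$
if $P\ll Q$, and is infinite otherwise. The *data processing inequality* states that $R_\alpha(MP,MQ)\le R_\alpha(P,Q)$ for every randomized map $M$ (van Erven and Harremoës, 2014).

The Rényi DP level of an algorithm $A$ is $\varepsilon_A(\alpha)=\sup_{D\sim D'}R_\alpha(A(D),A(D'))$, where $\sim$ is the symmetric relation of differing in one record (Mironov, 2017). The divergence between coins of bias $p$ and $1-p$ is
$$r_\alpha(p)=\frac1{\alpha-1}\log\big(p^\alpha(1-p)^{1-\alpha}+(1-p)^\alpha p^{1-\alpha}\big).$$
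By continuity, it takes every value in $[0,\infty)$ as $p$ ranges over $(0,\frac12]$.

**Problem Setup.** Let $\mathcal A$ be the set of all algorithms with output in $\Theta$. The amplification function is
$$\mathrm{Post}_{\mathcal A,\alpha,k}(\varepsilon)=\sup_{A\in\mathcal A,\ \varepsilon_A(\alpha)\le\varepsilon}\varepsilon_{B_k(A)}(\alpha).$$
Call a pair $(P,Q)$ of distributions on $\Theta$ *admissible* if $R_\alpha(P,Q)\le\varepsilon$ and $R_\alpha(Q,P)\le\varepsilon$. An algorithm in the supremum produces an admissible pair on any two neighboring databases. Every admissible pair arises this way: sample from $P$ on one fixed database and from $Q$ on all others. Hence
$$\mathrm{Post}_{\mathcal A,\alpha,k}(\varepsilon)=\sup_{(P,Q)\text{ admissible}}R_\alpha(B_k(P),B_k(Q)).\tag{1}$$

## 3 Single Sample Amplification

The following is the main theorem of IC.

**Theorem 1.** *For all $\alpha>1$ and $\varepsilon\ge0$,*
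$$\mathrm{Post}_{\mathcal A,\alpha,1}(\varepsilon)=\sup_{\substack{P,Q\in\mathcal C_d\\ R_\alpha(P,Q),\,R_\alpha(Q,P)\le\varepsilon}}R_\alpha(B_1(P),B_1(Q)).$$

The reason is that one flip of a coin with a random bias depends only on the mean of that bias. So an algorithm can round each coordinate of its output to $c$ or $1-c$, independently and without changing its mean. This costs no privacy, and the published sample has the same distribution. The proof opens Appendix B.

IC discretize $P$ and $Q$, expand $B_1(\theta)$ as a convex combination over the corners, and move the mass one atom at a time. This takes two lemmas and leaves a passage to the limit implicit. Our rounding has the same weights as their convex combination. The simplification is to use it as one randomized map on all of $\Theta$, chosen without reference to $P$ or $Q$, which handles arbitrary distributions at once.

## 4 Multiple Sample Amplification

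**Why Rounding Fails.** Lemma 2 of IC asserts that, for every $k$, the law of $B_k(\theta)$ is a mixture of the laws of $B_k(z)$ over corners $z$. Take $d=1$, $k\ge2$ and $\theta=\frac12$. The first two bits differ with probability $\frac12$. Under any mixture of corners, they differ with probability $2c(1-c)<\frac12$. So the lemma is false, and no rounding preserves the output distribution.

**The Exact Amplification.** The corner characterization is nevertheless true. Choose $p\in(0,\frac12]$ with $r_\alpha(p)=\varepsilon$. Let $P^*$ put mass $p$ on $(c,\dots,c)$ and mass $1-p$ on $(1-c,\dots,1-c)$, and let $Q^*$ exchange these masses.

**Theorem 2.** *For all $\alpha>1$, $\varepsilon\ge0$ and $k\ge1$,*
$$\mathrm{Post}_{\mathcal A,\alpha,k}(\varepsilon)=\sup_{\substack{P,Q\in\mathcal C_d\\ R_\alpha(P,Q),\,R_\alpha(Q,P)\le\varepsilon}}R_\alpha(B_k(P),B_k(Q))=R_\alpha(B_k(P^*),B_k(Q^*)).$$

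The first equality is Theorem 3 of IC, and the second is their conjecture. The proof, in Appendix B, is a chain of two inequalities. The first bounds the effect of sampling by that of multiplying one real random variable by an independent factor in $(-1,1)$. The second shows that, for each value of the factor, a symmetric two-point variable is the worst case.

Put $n=dk$ and $m_j=p\,c^j(1-c)^{n-j}+(1-p)(1-c)^jc^{n-j}$. Grouping strings by their number of ones, as IC do for their lower bound, turns Theorem 2 into
$$\mathrm{Post}_{\mathcal A,\alpha,k}(r_\alpha(p))=\frac1{\alpha-1}\log\sum_{j=0}^n\binom nj m_j^{\alpha}\,m_{n-j}^{1-\alpha}.$$
This sum of $dk+1$ terms replaces an optimization over exponentially many variables. As $p\to0$ it tends to $dk\,r_\alpha(c)$, the asymptote found by IC.

## 5 Conclusion

For one sample, the corner characterization follows from post-processing alone. For several samples, it follows from the optimality of randomized response between opposite corners. In particular, the amplification depends on $d$ and $k$ only through the number $dk$ of coins flipped.

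## Overview

Appendix A discusses earlier work and the sources of the techniques. Appendix B proves both theorems, followed by the two lemmas that Theorem 2 needs.

## A Related Work

The closest work is IC. The problem, the corner characterization and the candidate pair $(P^*,Q^*)$ are all theirs. Amplification by other kinds of post-processing is studied by Feldman et al. (2018), Balle et al. (2019) and Grosse et al. (2025).

Two-point inputs also appear in work on strong data processing inequalities. They determine the contraction coefficient for $f$-divergences (Ordentlich and Polyanskiy, 2022), for Rényi divergences (Vandenbroucque et al., 2026) and for symmetrized Rényi divergences (Yadav, 2026). Those results concern a ratio of divergences, or a concave envelope. Theorem 2 identifies an exact maximizer at each privacy level, under two constraints.

Several ingredients of our proofs are known.

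- Unbiased rounding to the vertices of a cube is standard, for example in local privacy (Duchi et al., 2018).
- The coin simulation in Lemma 1 is the binary case of the reduction to randomized response of Kairouz et al. (2015); see also Murtagh and Vadhan (2016, Lemma 3.2).
- Comparing two pairs of distributions through their tests, as Lemma 1 does, goes back to Blackwell (1953).
- Lemma 2 uses the classical method of tangent majorants for moment problems (Karlin and Studden, 1966).

The instances we need are proved below.

## B Proofs

**Proof of Theorem 1.** Let $M(\theta)$ be the random corner whose coordinates are independent, the $i$th being $1-c$ with probability $(\theta_i-c)/(1-2c)$ and $c$ otherwise. That coordinate has mean $\theta_i$. So the bits of $B_1(M(\theta))$ are independent with means $\theta_1,\dots,\theta_d$, and $B_1(M(\theta))$ has the law of $B_1(\theta)$.

If $(P,Q)$ is admissible, then $(MP,MQ)$ is an admissible pair in $\mathcal C_d$ by data processing, and it has the same two output distributions. Restricting (1) to $\mathcal C_d$ therefore does not change the supremum. ∎

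**Notation for Theorem 2.** For $-1<z<1$, let
$$g(z)=(1+z)^\alpha(1-z)^{1-\alpha},\qquad G(z)=\tfrac12\big(g(z)+g(-z)\big),$$
$$h(z)=g''(z)=4\alpha(\alpha-1)(1+z)^{\alpha-2}(1-z)^{-\alpha-1}>0.$$
Let $X$ be a string of $dk$ independent bits of mean $1-c$, independent of everything else, and let $W$ be its law. Write $\bar x$ for the bitwise complement of $x$, and set
$$\rho(x)=\frac{W(x)-W(\bar x)}{W(x)+W(\bar x)}\in(-1,1),\qquad\text{so that }\rho(\bar x)=-\rho(x).$$

**Proof of Theorem 2.** The pair $(P^*,Q^*)$ is admissible and lies in $\mathcal C_d$. By (1), it suffices to show that no admissible pair has a larger output divergence. If $\varepsilon=0$, every admissible pair has $P=Q$, so assume $\varepsilon>0$. Put $w=1-2p\in(0,1)$, so that $G(w)=e^{(\alpha-1)\varepsilon}$.

The distributions $B_k(P^*)$ and $B_k(Q^*)$ give $x$ the masses $\frac12(W(x)+W(\bar x))(1\pm\rho(x)w)$. Thus
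$$e^{(\alpha-1)R_\alpha(B_k(P^*),B_k(Q^*))}=\sum_x\frac{W(x)+W(\bar x)}2\,g(\rho(x)w)=\mathbb E\,G(\rho(X)w).\tag{2}$$

Now let $(P,Q)$ be admissible. Draw $\theta$ from $\frac12(P+Q)$, and write the densities of $P$ and $Q$ with respect to this measure, evaluated at $\theta$, as $1+Z$ and $1-Z$. Since $P$ and $Q$ are mutually absolutely continuous, $|Z|<1$ almost surely. Normalization and admissibility say that
$$\mathbb EZ=0,\qquad \mathbb E\,g(Z)\le G(w),\qquad \mathbb E\,g(-Z)\le G(w).\tag{3}$$

Let $Y=B_k(\theta)$ and $Z'=\mathbb E[Z\mid Y]$. Then $B_k(P)$ and $B_k(Q)$ have densities $1\pm Z'$ with respect to the law of $Y$. Apply Lemma 1, and then Lemma 2 for each value of $X$:
$$e^{(\alpha-1)R_\alpha(B_k(P),B_k(Q))}=\mathbb E\,g(Z')\le\mathbb E\,g(\rho(X)Z)\le\mathbb E\,G(\rho(X)w).$$
Comparison with (2) finishes the proof. ∎

**Lemma 1.** *Let $\theta$ be a random point of $\Theta$, let $Z\in(-1,1)$ be a function of $\theta$ with mean zero, and let $Z'=\mathbb E[Z\mid B_k(\theta)]$. Then $\mathbb E\,g(Z')\le\mathbb E\,g(\rho(X)Z)$.*

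*Proof.* Both $g$ and $g'$ tend to $0$ at $-1$, so $g(z)=\int_{-1}^1(z-t)_+h(t)\,dt$. By Tonelli's theorem, it suffices to show for each $t$ that
$$\mathbb E(Z'-t)_+\le\mathbb E(\rho(X)Z-t)_+.$$

Let $S$ be the set of output strings on which $Z'>t$. The polynomial $\pi(\vartheta)=\Pr[B_k(\vartheta)\in S]$ attains its maximum $a$ on $\Theta$ at some $\theta^+$, and its minimum $b$ at some $\theta^-$. With $I=\mathbf 1[Z>t]$,
$$\mathbb E(Z'-t)_+=\mathbb E[(Z-t)\pi(\theta)]\le\mathbb E\big[(Z-t)(b+(a-b)I)\big].\tag{4}$$

For $s,s'\in[c,1-c]$, consider the randomized map on one bit that outputs $1$ with probability
$$\frac{(1-c)s-cs'}{1-2c}\ \text{ on input }1,\qquad\frac{(1-c)s'-cs}{1-2c}\ \text{ on input }0.$$
Both numbers lie in $[0,1]$. The map sends a bit of mean $1-c$ to one of mean $s$, and a bit of mean $c$ to one of mean $s'$. Applying such maps independently to the bits gives a randomized map $T$ for which $T(X)$ has the law of $B_k(\theta^+)$ and $T(\bar X)$ has the law of $B_k(\theta^-)$.

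Put $\psi(x)=\Pr[T(x)\in S]$. Then $\mathbb E\psi(X)=a$, $\mathbb E\psi(\bar X)=b$, and
$$\mathbb E\big[\rho(X)(\psi(X)-\psi(\bar X))\big]=\sum_x\psi(x)\rho(x)\big(W(x)+W(\bar x)\big)=a-b.$$
Let $V=\psi(\bar X)+I\,(\psi(X)-\psi(\bar X))$, which lies in $[0,1]$. Independence and $\mathbb EZ=0$ give
$$\mathbb EV=b+(a-b)\,\mathbb EI,\qquad\mathbb E[\rho(X)ZV]=(a-b)\,\mathbb E[ZI].$$
So the right side of (4) equals $\mathbb E[(\rho(X)Z-t)V]$, which is at most $\mathbb E(\rho(X)Z-t)_+$. ∎

**Lemma 2.** *Let $0<w<1$, and let the random variable $Z\in(-1,1)$ satisfy (3). Then $\mathbb E\,g(\rho Z)\le G(\rho w)$ for every constant $\rho\in(-1,1)$.*

*Proof.* The case $\rho=0$ is trivial, so assume $\rho\ne0$. We will find $\lambda,\mu\ge0$ and an affine function $L$ such that
$$\Phi(z)=\lambda g(z)+\mu g(-z)+L(z)-g(\rho z)$$
is nonnegative on $(-1,1)$ and vanishes at $\pm w$. This suffices. In the inequality $\mathbb E\Phi(Z)\ge\frac12(\Phi(w)+\Phi(-w))$ the affine terms cancel, leaving
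$$\mathbb E\,g(\rho Z)-G(\rho w)\le\lambda\big(\mathbb E\,g(Z)-G(w)\big)+\mu\big(\mathbb E\,g(-Z)-G(w)\big)\le0.$$

*Step 1: choosing the coefficients.* Put $\gamma=2\alpha-1$. Up to a positive constant,
$$h(z)=(1-z^2)^{-3/2}\exp(\gamma\operatorname{artanh}z),$$
so $h$ has nonnegative Taylor coefficients. The same holds for the even function $H(x)=h(x)+h(-x)$. Hence $\log H(x)$ is convex in $\log x$, and $H(x)/H(\rho x)$ is nondecreasing on $(0,1)$.

For $|s|\le1$, let $U_s$ have density proportional to $h(sz)$ on $[-w,w]$. Then $|U_s|$ has density proportional to $H(sx)$. Given $|U_s|=x$, the mean of $U_s$ is $x\tanh(\gamma\operatorname{artanh}(sx))$. With the increasing function $\tau(x)=x\tanh(\gamma\operatorname{artanh}x)$ on $[0,w]$, we get
$$|\mathbb EU_\rho|\le\mathbb E\,\tau(|U_\rho|)\le\mathbb E\,\tau(|U_1|)=\mathbb EU_1=-\mathbb EU_{-1}.$$
The second inequality holds because the likelihood ratio of $|U_1|$ to $|U_\rho|$ is nondecreasing.

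Some mixture of the laws of $U_1$ and $U_{-1}$ therefore has the same mean as $U_\rho$. Rescaling its weights gives $\lambda,\mu\ge0$, not both zero, such that
$$\Phi''(z)=\lambda h(z)+\mu h(-z)-\rho^2h(\rho z)$$
is orthogonal to all affine functions on $[-w,w]$. Choose $L$ so that $\Phi(-w)=\Phi'(-w)=0$. Then also
$$\Phi'(w)=\int_{-w}^w\Phi''(z)\,dz=0,\qquad\Phi(w)=\int_{-w}^w(w-z)\Phi''(z)\,dz=0.$$

*Step 2: the set $J=\{z\in(-1,1):\Phi''(z)<0\}$ is an interval, possibly empty.* Substitute $\ell=\frac{1+z}{1-z}$, which increases with $z$, and put $\kappa=\frac{1-\rho}{1+\rho}>0$. Since
$$\frac{1+\rho z}{1+z}=\frac{1+\rho}2\Big(1+\frac\kappa\ell\Big),\qquad\frac{1-\rho z}{1-z}=\frac{1+\rho}2(1+\kappa\ell),$$
the ratio $(\lambda h(z)+\mu h(-z))/h(\rho z)$ is a positive constant times
$$F(\ell)=(\lambda+\mu\ell^{-\gamma})\,(1+\kappa/\ell)^{2-\alpha}\,(1+\kappa\ell)^{\alpha+1}.$$
So $J$ corresponds to a strict sublevel set of $F$. If $\alpha\le2$, the logarithm of each factor is convex in $\log\ell$. If $\alpha>2$, write
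$$F(\ell)^{1/\gamma}=\frac{(\lambda\ell^\gamma+\mu)^{1/\gamma}}{(\ell+\kappa)^{(\alpha-2)/\gamma}\,\big(\frac{\ell}{1+\kappa\ell}\big)^{(\alpha+1)/\gamma}}.$$
The numerator is convex in $\ell$, being the $\gamma$-norm of an affine function. The denominator is concave, being a weighted geometric mean of positive concave functions. In both cases the sublevel sets are intervals.

*Step 3: $\Phi\ge0$.* If $\Phi''\equiv0$, then $\Phi\equiv0$. Otherwise $\Phi''$ has isolated zeros, because it is analytic. It must change sign at least twice in $(-w,w)$. If it did not, its product with some nonzero affine function would have one sign there, contradicting orthogonality.

By Step 2, $J=(u,v)$ with $-w<u<v<w$. The function $\Phi$ is convex on $(-1,u]$ and on $[v,1)$. Each of these intervals contains a point where $\Phi=\Phi'=0$, so $\Phi\ge0$ on both. On $[u,v]$ it is concave with nonnegative endpoint values, so it is nonnegative there too. ∎
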